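# The Price of Locality in Iteratively Regularized Methods for Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaged iteratively regularized incremental gradient method (aIR-IG) of Kaushik and Yousefian trades suboptimality against infeasibility: after $N$ cycles, the product of its two error bounds is of order $N^{-1/2}$. We ask what causes this trade-off and how much information is needed to remove it. The cause is locality: each coordinate is updated only from its own partial derivatives and the constraints that involve it. The best simultaneous rate of any such method, primal or primal-dual, is $\Theta(N^{-1/4})$ when violations are measured in the $\ell_1$-norm and $\Theta(N^{-1/3})$ in the $\ell_2$-norm. With $B$ bits of global feedback, the optimal exponent in the $\ell_p$-norm, $p\in\{1,2\}$, is $1/2-\Theta(2^{-pB/2})$. To reach $N^{-1/2}$ up to logarithms, $(2/p)\log_2(\ln N/\ln\ln N)+O(1)$ bits are necessary and sufficient. The upper bounds are attained by aIR-IG with a prescribed schedule, using the feedback only to select the averaging weights. For linear programs, the optimal local rate is $\Theta(N^{-2/3})$.

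## I. Introduction

Suppose that $m$ agents on a cycle wish to solve

$$
\begin{aligned}
\text{minimize}\quad & f(x)\triangleq\textstyle\sum_{i=1}^m f_i(x)\\
\text{subject to}\quad & h_\ell(x)\le 0\quad\text{for all }\ell\in I_i,\ i\in[m],\\
& x\in X.
\end{aligned}\tag{$P$}
$$

All functions are convex and may be nonsmooth. Agent $i$ knows $f_i$ and the constraints indexed by the finite set $I_i$. Projection onto $X\subseteq\mathbb R^n$ is easy. Linear equations and sign constraints are special cases. We assume no constraint qualification and no bound on Lagrange multipliers.

For this problem, Kaushik and Yousefian [1] proposed aIR-IG, in which each agent takes a subgradient step on its constraint penalty plus a small multiple of its objective. Their bounds are $O(N^{-1/2+b})$ for suboptimality and $O(N^{-b})$ for infeasibility, with $0<b<1/2$, and these balance at $N^{-1/4}$. The same rate holds for variational inequality constraints [2]. A related trade-off, balancing at $N^{-1/3}$, appears in online optimization with long-term constraints [3]–[5]. Accelerated penalty methods for smooth conic problems attain $N^{-2/3}$ without multipliers [6].

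Such trade-offs are not inherent in $(P)$. Polyak's switching method [7] attains $N^{-1/2}$ in both errors, and Zhang et al. [8] obtain near-optimal rates for simple bilevel problems. These methods, however, consult a global quantity at every iteration.

**Existing gap.** The closest tightness results we know, [6] and [9], examine the minimizers of particular penalized problems. They leave open whether another schedule, another penalty, momentum, dual variables, or coordinatewise adaptive stepsizes could remove the trade-off. Classical oracle lower bounds [8], [10] cannot decide this, because they also apply to the switching method and so stop at $N^{-1/2}$. We are not aware of earlier work asking how much global information a method for $(P)$ needs.

**Main contributions.** Table I summarizes the results.

(i) We prove that every local method (Definition 2) with suboptimality $\varepsilon_f$ and $\ell_p$-infeasibility $\varepsilon_h$ satisfies $\varepsilon_f\varepsilon_h^p=\Omega(N^{-p/2})$. For $p=1$, the whole trade-off curve of [1] is therefore optimal in this class.

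(ii) We determine, up to an additive constant, the number of bits of global feedback needed to reach $N^{-1/2}$ up to logarithms. The $\ell_1$-norm needs twice as many bits as the $\ell_2$-norm.

(iii) We match these bounds with aIR-IG, keeping the cyclic order and $O(n)$ memory. With a geometric schedule and averaging weights selected afterwards, both errors are $O(\sqrt{\ln N/N})$.

(iv) We prove corresponding results for linear programs.

**Table I.** Rates attained simultaneously for suboptimality and infeasibility.

| Reference | Scheme | Global feedback | Rate |
|---|---|---|---|
| [1] | aIR-IG | none | $O(N^{-1/4})$ |
| [5] | centralized, squared hinge | none | $O(N^{-1/3})$ |
| [7] | switching | every iteration | $O(N^{-1/2})$ |
| **This work** | best local method, $p=1$ | none | $\Theta(N^{-1/4})$ |
| **This work** | best local method, $p=2$ | none | $\Theta(N^{-1/3})$ |
| **This work** | best local method | $B$ bits | $N^{-1/2+\Theta(2^{-pB/2})}$ |

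Several ingredients are borrowed. The hard instances use the maximum-of-coordinates function of Nemirovski and Yudin [10] and a zero-respecting condition, as in [8]. Indistinguishability arguments and the counting of advice bits come from distributed computing [11], [12]. The output rules are relatives of Morozov's discrepancy principle [13]. The upper bound for $p=2$ without feedback is an incremental version of the trade-off in [5].

**Outline.** Section II gives the assumptions, the algorithm, and the class of local methods. Section III proves the upper bounds, and Section IV the lower bounds. Section V treats linear programs.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $a^+=\max\{a,0\}$, and we set $0^0=1$. The Euclidean norm is $\|\cdot\|$, the $j$th coordinate of $x$ is $x^{(j)}$, and $\mathcal P_X$ is the projection onto $X$. A subgradient is denoted by $\tilde\nabla$. We let $x^*$ be an optimal solution and $f^*=f(x^*)$. As in [1], suboptimality is the signed quantity $f(x)-f^*$.

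## II. Algorithm Outline

Throughout, $p\in\{1,2\}$ is fixed.

**Definition 1 (Infeasibility).** Let

$$V_i(x)\triangleq\Big(\sum_{\ell\in I_i}h_\ell^+(x)^p\Big)^{1/p},\qquad V(x)\triangleq\Big(\sum_{i=1}^mV_i(x)^p\Big)^{1/p}.$$

**Assumption 1.**

(a) The functions $f_i,h_\ell:\mathbb R^n\to\mathbb R$ are convex.

(b) On a neighborhood of $X$, $f_i$ is $G_i$-Lipschitz and $V_i$ is $L_i$-Lipschitz, where $\sum_iG_i\le1$ and $\sum_iL_i^p\le1$.

(c) The set $X$ is compact and convex, has diameter at most $1$, and contains the initial point $x_0$.

(d) Problem $(P)$ is feasible.

Other values of the constants reduce to these by scaling. Agent $i$ uses the direction

$$g_i(x)\triangleq\sum_{\ell\in I_i:\ h_\ell(x)>0}h_\ell(x)^{p-1}\,\tilde\nabla h_\ell(x),$$

which is a subgradient of $V_i^p/p$. Bounding the directional derivatives of this function gives

$$\|g_i(x)\|\le L_iV_i(x)^{p-1}\qquad\text{for }x\in X.\tag{1}$$

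**Remark 1.** Both values of $p$ arise from [1]. The analysis there uses the hinge $h^+$. The printed algorithm uses $h^+\tilde\nabla h$, which is a subgradient of $\frac12(h^+)^2$ and in general not of $h^+$. For nonlinear inequalities, $p=1$ is thus the method covered by the proof in [1], and $p=2$ is the method as printed.

> **Algorithm 1: aIR-IG with selected averaging**
>
> **Input:** budget $N$, target suboptimality $\varepsilon$, number of phases $q$.
>
> **1.** Set $T=\lfloor N/q\rfloor$, $R=\varepsilon^{-1/q}$, $\delta=68\,T^{-p/2}$, and $\gamma=T^{p/2-1}/16$.
>
> **2.** For $j=q,q-1,\dots,1$, perform $T$ cycles with $\eta=\delta R^j/8$. Cycle $k$ sets $x_{k,1}=x_k$, computes
> $$x_{k,i+1}=\mathcal P_X\big(x_{k,i}-\gamma(g_i(x_{k,i})+\eta\tilde\nabla f_i(x_{k,i}))\big),\qquad i\in[m],$$
> and sets $x_{k+1}=x_{k,m+1}$. Let $y_j$ be the mean of the starting points of these $T$ cycles, and let $a_j=V(y_j)^p/\delta$.
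>
> **3. Output for $p=1$.** If $a_q\le2R$, return $y_q$. Otherwise take the largest $j\le q$ with $a_{j-1}\le2R$, and the integer $t\ge0$ with $2R<R^{-t}a_j\le2R^2$. Return $R^{-t}y_j+(1-R^{-t})y_{j-1}$.
>
> **4. Output for $p=2$.** Let $A_j=\sum_{i=0}^{q-j}R^{-3i}a_{j+i}$, and take the largest $j\le q$ with $A_j\le2R^3$. Return $\sum_{i=0}^{q-j}R^{-2i}y_{j+i}\big/\sum_{i=0}^{q-j}R^{-2i}$.

**Remark 2.** The numbers $a_j$ never influence the iterates. Computing them takes one extra cycle of function evaluations per phase, and is unnecessary when $q=1$. Both output rules can be applied during the run with $O(n)$ memory. For $p=1$ one keeps two consecutive means. For $p=2$ one keeps a running average with weights proportional to $\eta^{-2}$, updates $A_j=a_j+R^{-3}A_{j+1}$, and only decides when to stop.

We now define the class of methods against which Algorithm 1 is measured.

**Definition 2 (Local method).** Let $X=\prod_jX^{(j)}$ be a box. A *local method with budget $N$* is deterministic and runs for a prescribed finite number of rounds. In round $k$ it holds a point $x_k\in X$. It receives a subgradient of each $f_i$ at $x_k$, and the value and a subgradient of $h_\ell$ at $x_k$ for each $\ell$ in a prescribed set $S_k$. Each $\ell$ belongs to at most $N$ of these sets. The last point is the output. For each coordinate $j$ we require:

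- **(L1)** The coordinate $x_{k+1}^{(j)}$ is a function of $X^{(j)}$, $x_0^{(j)}$, the $j$th entries of all subgradients received so far, and all values received from constraints that have returned a subgradient with nonzero $j$th entry.
- **(L2)** While all these $j$th entries are zero, $x_{k+1}^{(j)}=x_0^{(j)}$.

The functions in (L1) are arbitrary. They may depend on $j$, $k$, $N$, the target accuracies, and the problem dimensions.

On a box, aIR-IG is local for any prescribed stepsizes, regularization parameters, and averaging weights. So are projected subgradient methods for any penalty $\sum_\ell\Psi_k(h_\ell)$, and projected primal-dual methods that update each multiplier from the history of its own constraint. Heavy-ball momentum and diagonal adaptive scaling preserve locality.

**Definition 3 (Global feedback).** A *$K$-choice method* is a list of $K$ local methods, each with budget $N$. It is *$(\varepsilon_f,\varepsilon_h)$-accurate* if the following holds for every instance on a box satisfying Assumption 1 and every selection of subgradients: at least one listed method returns a point $x$ with $f(x)-f^*\le\varepsilon_f$ and $V(x)\le\varepsilon_h$.

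A method that is local except for $B$ bits broadcast to all coordinates gives a $2^B$-choice method, with one entry for each bit string. The bits may be sent at any time by a coordinator who knows the entire instance. The cost of computing them is not counted.

## III. Convergence Analysis

We first bound the error of a single phase.

**Lemma 1.** Let Assumption 1 hold. Perform $T$ cycles from any point of $X$, with $\gamma=T^{p/2-1}/16$ and $0<\eta\le T^{(1-p)/2}$. The mean $y$ of their starting points satisfies

$$V(y)^p+8\eta\,(f(y)-f^*)\le68\,T^{-p/2}.$$

*Proof.* Put $\rho=T^{-1/2}$, so that $\gamma=\rho^{2-p}/16$ and $\eta\le\rho^{p-1}$. Fix a cycle $k$ and define

$$u=\Big(\sum_iV_i(x_{k,i})^p\Big)^{1/p},\qquad\mu=\max\{u,\rho\},\qquad S=\gamma\sum_i\|g_i(x_{k,i})+\eta\tilde\nabla f_i(x_{k,i})\|.$$

By (1) and Hölder's inequality,

$$S\le\gamma(u^{p-1}+\eta)\le2\gamma\mu^{p-1}\le\mu/8.\tag{2}$$

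Nonexpansiveness of the projection gives $\|x_{k,i}-x_k\|\le S$. Hence $\sum_if_i(x_{k,i})\ge f(x_k)-S$, and Minkowski's inequality gives $V(x_k)\le u+S\le9\mu/8$. In particular, $V(x_k)^p\le2\mu^p$.

Let $D_k=\|x_k-x^*\|^2$. Expand the squared distance to $x^*$ in each of the $m$ steps, and apply the subgradient inequality with $V_i(x^*)=0$. The squared step lengths sum to at most $S^2$, so

$$\frac{u^p}{p}+\eta(f(x_k)-f^*)\le\frac{D_k-D_{k+1}}{2\gamma}+\eta S+\frac{S^2}{2\gamma}.$$

By (2), each of the last two terms is at most $\mu^p/8$. Also, $u^p/p\ge(\mu^p-\rho^p)/2$. Therefore

$$\frac{V(x_k)^p}{8}+\eta(f(x_k)-f^*)\le\frac{\mu^p}{4}+\eta(f(x_k)-f^*)\le\frac{D_k-D_{k+1}}{2\gamma}+\frac{\rho^p}{2}.$$

Average over the $T$ cycles and multiply by $8$. The result follows from $D_k\le1$, the identity $1/(2\gamma T)=8\rho^p$, and the convexity of $V^p$ and $f$. ∎

The output rules combine these bounds across phases.

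**Proposition 1 (Selected averaging).** Let $f$ and $V\ge0$ be convex on a convex set $X$, with $f\ge f^*-1$ on $X$. Let $R\ge2$ and $\delta>0$, and suppose that $y_1,\dots,y_q\in X$ satisfy

$$V(y_j)^p+\delta R^j(f(y_j)-f^*)\le\delta\qquad\text{for }j\in[q].\tag{3}$$

Then the output $\hat x$ of Algorithm 1 is well defined, and

$$f(\hat x)-f^*\le R^{-q},\qquad V(\hat x)^p\le4R^{p+1}\delta.$$

If $q=1$, then $V(\hat x)^p\le2R\delta$. The coefficient vector that expresses $\hat x$ in terms of $y_1,\dots,y_q$ belongs to a fixed set of size at most $q^{2/p}$.

*Proof.* Write $e_j=f(y_j)-f^*$. Then (3) reads $a_j+R^je_j\le1$. Thus $e_q\le R^{-q}$ and $a_j\le1+R^j\le2R^j$. This settles the case $q=1$.

*Case $p=1$.* If $a_q\le2R$, the bounds are immediate. Otherwise $j$ exists because $a_1\le2R$, and maximality gives $2R<a_j\le2R^j$. Hence $t$ exists and lies in $\{0,\dots,j-2\}$. With $w=R^{-t}$, convexity gives

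$$V(\hat x)/\delta\le wa_j+a_{j-1}\le2R^2+2R\le4R^2$$

and

$$R^j(f(\hat x)-f^*)\le w(1-a_j)+(1-w)R(1-a_{j-1})\le R-wa_j<0.$$

There are at most $1+\sum_{j=2}^q(j-1)\le q^2$ coefficient vectors.

*Case $p=2$.* The index $j$ exists because $A_1\le2R\sum_{i\ge0}R^{-2i}\le2R^3$. Let $Z=\sum_{i=0}^{q-j}R^{-2i}\ge1$. By convexity and the Cauchy–Schwarz inequality,

$$V(\hat x)^2\le\delta\Big(\sum_iR^{-2i}\sqrt{a_{j+i}}\Big)^2\le\delta\Big(\sum_iR^{-i}\Big)A_j\le4R^3\delta.$$

If $j=q$, then $\hat x=y_q$ and the objective bound holds. If $j<q$, maximality gives $A_j\ge R^{-3}A_{j+1}>2$, so

$$ZR^j(f(\hat x)-f^*)\le\sum_iR^{-3i}(1-a_{j+i})\le\tfrac87-A_j<0.$$

There are $q$ coefficient vectors, one for each $j$. ∎

**Theorem 1 (Suboptimality and infeasibility rates).** Let Assumption 1 hold, and let $13\sqrt{q/N}\le\varepsilon\le2^{-q}$. The output of Algorithm 1 satisfies $f(\hat x)-f^*\le\varepsilon$, and:

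(a) If $q=1$, then $V(\hat x)^p\le136\,N^{-p/2}\varepsilon^{-1}$.

(b) For every $q$, $\ V(\hat x)^p\le544\,(q/N)^{p/2}\varepsilon^{-(p+1)/q}$.

On boxes, these guarantees are attained by a $K$-choice method with $K\le q^{2/p}$.

*Proof.* We have $R\ge2$ and $T\ge N/(2q)$, so $\varepsilon\ge8.5\,T^{-1/2}$. Every phase therefore has $\eta\le\delta/(8\varepsilon)\le T^{(1-p)/2}$. Lemma 1 gives (3), and Proposition 1 gives the bounds. Each fixed coefficient vector, together with step 2, defines a local method with budget $N$. ∎

For large $N$, the choice $q=\lfloor\frac13\log_2N\rfloor$ and $\varepsilon=13\sqrt{q/N}$ has $2\le R\le8$. Both errors are then $O(\sqrt{\ln N/N})$, uniformly in $m$ and $n$.

## IV. Lower Bounds

A coordinate that improves the objective may increase the violation of a constraint. It cannot tell whether that violation is permanent or could be repaired through variables that the oracle has not yet revealed. It also cannot tell how many other coordinates are in the same position. We first express this as a finite problem.

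**Definition 4.** Fix an integer $M\ge4$ and a real $\tau\ge1$. Let $\mathcal C=\{2^{-i}: i\in\mathbb Z,\ 0\le i\le\log_2M\}$. A *configuration* consists of at most $M$ items. Each item $\ell$ has a cost $c_\ell\in\mathcal C$ and is either *open* or *closed*. The open items have total cost at most $1$. A function $r:\mathcal C\to[0,1]$ *serves* the configuration if

$$\sum_{\ell\text{ closed}}c_\ell\,r(c_\ell)^p\le\tau\tag{4}$$

and

$$\sum_\ell r(c_\ell)\ge\#\{\text{open items}\}-1.\tag{5}$$

**Lemma 2.** Suppose that each configuration is served by one of $K$ fixed functions.

(a) If $K=1$, then $\tau\ge M/8$.

(b) For every $K$, $\ \tau\ge\frac1{128}(M/2)^{1/(4K^{p/2})}$.

*Proof.* (a) Four open items of cost $1/4$ force $r(1/4)\ge3/4$, by (5). Applying (4) to $M$ closed items of cost $1/4$ gives $\tau\ge9M/64\ge M/8$.

(b) Let $\Lambda$ be the power of two in $[64\tau,128\tau)$, and let $J\ge0$ be the largest integer with $2\Lambda^{2J}\le M$. We claim that $J\le K^{p/2}$. This suffices, because then

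$$M/2<\Lambda^{2(J+1)}\le(128\tau)^{4K^{p/2}}.$$

To prove the claim, we construct $J^{2/p}$ configurations, no two of which are served by the same function. Write $r_i=r(\Lambda^{-i})$ for $i\in[J]$.

*Case $p=2$.* For $j\in[J]$, take $\Lambda^j$ open items of cost $\Lambda^{-j}$. For each $1\le i<j$, add $\Lambda^{i+1}/8$ closed items of cost $\Lambda^{-i}$. There are at most $\Lambda^j/4$ closed items, so the total number is at most $M$.

Suppose that $r$ serves this configuration. For $i<j$, (4) gives $r_i^2\le8\tau/\Lambda\le1/8$, so $r_i<1/2$. By (5),

$$\Lambda^jr_j\ge\Lambda^j-1-\Lambda^j/4\ge\Lambda^j/2.$$

Thus $r$ determines $j$ as the smallest index with $r_j\ge1/2$.

*Case $p=1$.* For $(j,a)\in[J]^2$, take $\Lambda^{j+a}$ items of cost $\Lambda^{-j}$, of which $\Lambda^j/2$ are open. For each $j<i\le J$, add $n_i=\Lambda^i2^{j-i-1}$ open items of cost $\Lambda^{-i}$. The open cost is at most $\frac12+\sum_{i>j}2^{j-i-1}\le1$. The number of items is at most $\Lambda^{2J}+\Lambda^J\le M$.

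Suppose that $r$ serves this configuration. At least half of the first group is closed, so (4) gives $\Lambda^ar_j\le2\tau$. Together with (5), this yields

$$2\tau\Lambda^j\ \ge\ \Lambda^{j+a}r_j\ \ge\ \Lambda^j/2-1+\sum_{i>j}n_i(1-r_i).$$

Since $n_i\ge\Lambda^{j+1}/4\ge16\tau\Lambda^j$, we obtain

$$r_i\ge7/8\quad\text{for }j<i\le J,\qquad\qquad\Lambda^{-a}/4\le r_j\le\Lambda^{1-a}/32.$$

Thus $r$ determines $j$ as the largest index with $r_j<1/2$. The intervals for $r_j$ are disjoint for different values of $a$, so $r$ determines $a$ as well. ∎

We next realize every configuration as an instance of $(P)$.

**Proposition 2.** Let $N^{-1/2}\le\varepsilon_f\le1/16$ and $\varepsilon_h\ge N^{-1/2}$. Set

$$M=\lfloor1/(4\varepsilon_f)\rfloor,\qquad\delta_0=(8N)^{-p/2},\qquad\tau=\varepsilon_h^p/\delta_0.$$

If some $K$-choice method with budget $N$ is $(\varepsilon_f,\varepsilon_h)$-accurate, then $K$ functions suffice to serve all configurations.

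*Proof. Step 1: the instances.* Take $m=1$, $x_0=0$, and $\omega=(2M)^{-1/2}$. There are $M(2M+1)^{K|\mathcal C|}$ blocks. Block $\ell$ has variables $(\xi_\ell,z_\ell)\in\mathbb R\times\mathbb R^N$ and one constraint $h_\ell$, so all instances have the same dimensions.

Place the items of a configuration in distinct blocks. In an unused block, fix all variables at $0$ and set $h_\ell\equiv0$. In a used block, let $\xi_\ell\in[0,\omega]$ and $z_\ell\in[-d_\ell,0]^N$, and define

$$h_\ell=\frac{\sigma_\ell}{\omega}\,\xi_\ell+w_\ell\max_{j\in[N]}z_\ell^{(j)},\qquad\sigma_\ell=(\delta_0c_\ell)^{1/p}.$$

For a closed item, set $d_\ell=w_\ell=0$. For an open item, set

$$d_\ell=\sqrt{c_\ell/(2N)},\qquad w_\ell=\tfrac12c_\ell^{1/p-1/2},$$

so that $w_\ell d_\ell=\sigma_\ell$. The objective is $f=-\omega\sum_{\ell\text{ used}}\xi_\ell$.

*Step 2: Assumption 1.* The squared diameter is at most $M\omega^2+N\sum_\ell d_\ell^2\le1$, and $\|\nabla f\|^2\le M\omega^2\le1$. Each $h_\ell$ depends only on its own block. In a used block, its Lipschitz constant $\lambda_\ell$ satisfies

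$$\lambda_\ell^2\le\sigma_\ell^2/\omega^2+w_\ell^2\le M/(4N)+w_\ell^2.$$

Note that $M\le\sqrt N/4$. For $p=2$, the function $V$ has Lipschitz constant at most $\max_\ell\lambda_\ell\le1$. For $p=1$, its Lipschitz constant is at most

$$\Big(\sum_\ell\lambda_\ell^2\Big)^{1/2}\le\Big(\frac{M^2}{4N}+\frac14\Big)^{1/2}\le1.$$

Set $\xi_\ell=\omega$ and all entries of $z_\ell$ to $-d_\ell$ in the open blocks, and set all other variables to zero. This point is feasible, so

$$f^*\le-\omega^2\,\#\{\text{open items}\}.\tag{6}$$

*Step 3: indistinguishability.* Let the oracle for $h_\ell$ return the gradient of the first affine piece that attains the maximum. Each answer has at most one nonzero entry among the coordinates of $z_\ell$, and no other function involves these coordinates. There are at most $N$ evaluations of $h_\ell$. By (L2), at each of them some coordinate of $z_\ell$ still equals $0$. All coordinates of $z_\ell$ are nonpositive, so the returned value is exactly $\sigma_\ell\xi_\ell/\omega$.

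By (L1) and induction on the round, the trajectory of $\xi_\ell$ under the $\kappa$th listed method depends only on $\kappa$, $\ell$, and $c_\ell$. It depends neither on the other blocks nor on whether the item is open. Write its final value as $\omega\,r_{\kappa,\ell}(c_\ell)$, where $r_{\kappa,\ell}(c_\ell)\in[0,1]$.

*Step 4: removing the dependence on $\ell$.* Round each $r_{\kappa,\ell}(c)$ down to a multiple of $1/(2M)$. Each block then has a rounded array indexed by $(\kappa,c)$, and there are at most $(2M+1)^{K|\mathcal C|}$ such arrays. Hence some $M$ blocks share one array, which we denote by $r_\kappa(c)$.

Place an arbitrary configuration in these blocks, and let $\kappa$ index a listed method that succeeds on the resulting instance. The violations in the closed blocks give

$$\delta_0\sum_{\ell\text{ closed}}c_\ell\,r_\kappa(c_\ell)^p\le\varepsilon_h^p,$$

which is (4). The objective bound and (6) give

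$$\sum_\ell r_{\kappa,\ell}(c_\ell)\ge\#\{\text{open items}\}-2M\varepsilon_f\ge\#\{\text{open items}\}-\tfrac12.$$

Rounding lowers the sum by at most $1/2$, which proves (5). ∎

**Theorem 2 (The price of locality).** Let $N^{-1/2}\le\varepsilon_f\le1/16$ and $\varepsilon_h\ge N^{-1/2}$. Suppose that a $K$-choice method with budget $N$ is $(\varepsilon_f,\varepsilon_h)$-accurate.

(a) If $K=1$, then $\ \varepsilon_f\,\varepsilon_h^p\ge N^{-p/2}/320$.

(b) For every $K$, $\ \varepsilon_h^p\ge2^{-10}N^{-p/2}\,(10\varepsilon_f)^{-1/(4K^{p/2})}$.

*Proof.* Combine Proposition 2 with Lemma 2, using $M\ge1/(5\varepsilon_f)$ and $\delta_0\ge N^{-p/2}/8$. ∎

**Corollary 1 (The value of $B$ bits).** Let $\alpha_p(B)$ be the supremum of the exponents $\alpha$ for which $2^B$-choice methods can make both errors $O(N^{-\alpha})$.

(a) $\alpha_1(0)=1/4$ and $\alpha_2(0)=1/3$, and both are attained.

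(b) For every $B\ge0$,
$$\tfrac1{32}\,2^{-pB/2}\le\tfrac12-\alpha_p(B)\le2\cdot2^{-pB/2}.$$

(c) Fix $s\ge1$. As $N\to\infty$, the least $B$ for which both errors can be at most $(\ln N)^s/\sqrt N$ is
$$\frac2p\log_2\frac{\ln N}{\ln\ln N}+O_s(1).$$

*Proof.* Put $K=2^B$. Part (a) follows from Theorem 1(a), with $\varepsilon=N^{-p/(2p+2)}$, and Theorem 2(a).

(b) If $\alpha\in[1/4,1/2]$ is attainable, Theorem 2(b) gives

$$\tfrac12-\alpha\ge\frac{\alpha}{4pK^{p/2}}\ge\frac{1}{32K^{p/2}}.$$

In particular, $1/2$ and all larger exponents are unattainable. Conversely, let $q=\lfloor K^{p/2}\rfloor$. If $q\le2$, the upper bound follows from (a). If $q\ge3$, apply Theorem 1(b) with $\varepsilon=N^{-1/2+1/q}$. Both errors are $O(N^{-1/2+1/q})$, and $1/q\le2K^{-p/2}$.

(c) Taking logarithms in Theorem 2(b) gives $K^{p/2}=\Omega_s(\ln N/\ln\ln N)$. Conversely, take $q=\lceil2\ln N/\ln\ln N\rceil$ and $\varepsilon=(\ln N)/\sqrt N$. For large $N$, Theorem 1 applies and $R\le(\ln N)^{1/4}$. Hence $V(\hat x)=O(R^2\sqrt{q/N})=o(\varepsilon)$, with at most $q^{2/p}$ choices. ∎

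**Remark 3 (One constraint suffices for aIR-IG).** In the hard instances, replace all constraints by the single constraint $V(x)\le0$. With the chain-rule subgradient, the direction $g_1$ is unchanged. Theorem 2 therefore applies to aIR-IG with one agent and one nonlinear constraint, for every prescribed schedule and averaging rule. For $p=1$, it also applies to simple bilevel methods that combine inner and outer subgradients according to (L1) and (L2), by taking $V$ as the inner objective.

**Remark 4 (Polyak feasibility steps).** For $p=2$, Theorem 2 remains valid if each value $h_\ell(x_k)$ is accompanied by $\|\tilde\nabla h_\ell(x_k)\|$. To see this, set $w_\ell=1/2$ in the closed blocks as well, keeping $d_\ell=0$. The norm then depends only on $c_\ell$, and the proof is otherwise unchanged. This covers Polyak steps on individual constraints taken in a prescribed order.

## V. Linear Programs

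Consider minimizing a linear function $f$ subject to $Ax=b$ and $x\in X$. Here $X$ is a product of closed, possibly unbounded intervals containing $0$. In place of Assumption 1, suppose that

$$\|A\|\le1,\qquad\|\nabla f\|\le1,\qquad\|x^*\|\le1\text{ for some optimal }x^*,\qquad f\ge f^*-1\text{ on }X.$$

Let $V(x)=\|Ax-b\|$ and $p=2$.

Form the bipartite graph that joins row $\ell$ to variable $j$ when $A_{\ell j}\ne0$. A deterministic method has *radius $N$* if its output lies in $X$ and each output coordinate depends only on the problem dimensions and the indexed data within distance $2N$ of that variable. This includes methods built from $N$ multiplications by each of $A$ and $A^T$ and arbitrary coordinatewise operations. Condition (L2) is not required. Lists of $K$ methods and their accuracy are defined as before.

**Theorem 3.** (a) Let $1/N\le\varepsilon_f\le1/16$ and $\varepsilon_h\ge1/N$. Every $(\varepsilon_f,\varepsilon_h)$-accurate list of $K$ methods of radius $N$ satisfies

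$$\varepsilon_h^2\ge2^{-10}(N+2)^{-2}(10\varepsilon_f)^{-1/(4K)}.$$

If $K=1$, then $\varepsilon_f\varepsilon_h^2\ge(N+2)^{-2}/320$.

(b) For $1\le K\le\min\{N,\log_2(1/\varepsilon_f)\}$, there is an accurate list with $\varepsilon_h^2=64(K/N)^2\varepsilon_f^{-3/K}$. If $K=1$, one may take $\varepsilon_h^2=8/(N^2\varepsilon_f)$.

In particular, the optimal simultaneous rate without feedback is $\Theta(N^{-2/3})$.

*Proof.* (a) Keep $M$, $\omega$, $f$, and the number of blocks from Proposition 2. Set $\delta_0=1/(8(N+2)^2)$ and $\tau=\varepsilon_h^2/\delta_0$. An item of cost $c$ has variables $\xi\in[0,\omega]$ and $z\in\mathbb R^{N+1}$. With $\theta=\sqrt{Mc/(N+2)}\le1$, its first $N+1$ equations are

$$\tfrac12(\theta\xi-z^{(1)})=0,\qquad\tfrac12(z^{(j)}-z^{(j+1)})=0\quad\text{for }j\in[N].$$

Its last equation is $\frac12z^{(N+1)}=0$ if the item is closed, and $0=0$ if it is open. Unused blocks have zero rows and variables fixed at $0$.

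All absolute row and column sums of $A$ are at most $1$, so $\|A\|\le1$. The optimal solution has $\xi=\omega$ and $z^{(j)}=\theta\omega$ in the open blocks, and vanishes elsewhere. Its squared norm is at most

$$\frac12+\frac{N+1}{2(N+2)}\sum_{\ell\text{ open}}c_\ell\le1.$$

Also, $f\ge-1/2\ge f^*-1$ on $X$.

The $N+2$ residuals of a closed block sum to $\theta\xi/2$. Their squares therefore sum to at least

$$\frac{\theta^2\xi^2}{4(N+2)}=\delta_0\,c\,(\xi/\omega)^2.$$

The last equation and the variable $z^{(N+1)}$ are at distance more than $2N$ from $\xi$. Hence the output value of $\xi$ depends only on the listed method, the block, and $c$. Step 4 of Proposition 2 now applies, and Lemma 2 gives both bounds.

(b) Apply the primal-dual hybrid gradient method (PDHG) from $(0,0)$, with primal stepsize $\beta$ and dual stepsize $1/\beta$. Since $\|A\|\le1$, the ergodic bound [14, Theorem 1] shows that the mean $\bar x$ of the first $T$ primal iterates satisfies, for every vector $v$,

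$$f(\bar x)-f^*+v^T(A\bar x-b)\le\frac{\|x^*\|^2/\beta+\beta\|v\|^2}{T}.$$

Choosing $v=T(A\bar x-b)/(2\beta)$ gives

$$V(\bar x)^2+\frac{4\beta}{T}(f(\bar x)-f^*)\le\frac4{T^2}.$$

Set $T=\lfloor N/K\rfloor$ and $R=\varepsilon_f^{-1/K}$, and perform one run with $\beta=R^j/T$ for each $j\in[K]$. The resulting means satisfy (3) with $\delta=4/T^2$. Every fixed convex combination of them is a method of radius $N$. Proposition 1 completes the proof. ∎

## VI. Concluding Remarks

The trade-off in aIR-IG is forced by locality: no schedule, penalty, or coordinatewise adaptation within Definition 2 improves it. With a geometric schedule, however, the convex hull of the iterates already contains a point with nearly optimal errors. Identifying such a point takes about $2\log_2\ln N$ bits for $\ell_1$-infeasibility and about $\log_2\ln N$ bits for $\ell_2$-infeasibility, and these counts are optimal. Likewise, PDHG needs global feedback, such as an adaptive ratio of its two stepsizes, to improve on $N^{-2/3}$ uniformly over the class in Section V.

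The lower bounds are worst-case statements. The instances depend on $N$ and have high dimension, so faster rates remain possible on a fixed problem or under a known multiplier bound. Theorem 2 uses condition (L2) and the requirement that queries lie in $X$, and we do not know whether these can be dropped. The exact value of $\alpha_p(B)$ for $B\ge1$ also remains open.
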